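# Regularity of demand in a service system with balking customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a single-server queue whose customers join with a probability $H(p,V)$ that depends on the admission price $p$ and on their prospective waiting time $V$. We ask which shape properties of $H$ are inherited by the effective arrival rate, viewed as a demand curve. Myerson regularity is inherited for every arrival rate and every service-time distribution, because it makes the effective arrival times convex in the price on every sample path. When customers compare a valuation with the price plus a linear waiting cost, $\alpha$-strong regularity is always inherited if and only if $0\le\alpha\le 1/2$. In particular, congestion can destroy a monotone hazard rate. Regularity is also inherited with any number of servers if service times are deterministic or exponential. It follows that the revenue is unimodal. We also prove, with an explicit constant, the curvature condition assumed by Bodas, Honnappa, Mandjes and Ravner, for both of their joining functions.

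## 1 Introduction

We consider a service facility that charges an admission price and tells each arriving customer how long they would have to wait. The operator faces a demand curve that is shaped by the queue: a higher price deters customers, which shortens the waits, which attracts customers. Our question is whether well-behaved individual demand still produces a well-behaved demand curve after this feedback.

*Regular demand —* Pricing theory relies on a scale of shape conditions. A demand curve is *regular* in the sense of Myerson [14] if its virtual value is nondecreasing, or equivalently if its reciprocal is convex (see [10]). It is *$\alpha$-strongly regular* [9] if the virtual value has slope at least $\alpha$. The case $\alpha=1$ is the monotone hazard rate condition. Regularity rules out spurious local maxima of the revenue, and strong regularity makes the maximum pronounced.

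*Our setup —* The model is the M/G/1 + $H(p,V)$ queue of Bodas, Honnappa, Mandjes and Ravner [5]. They write the revenue rate as $\Psi(p)=p/\mathbb E[A_\infty(p)]$, where $A_\infty(p)$ is the stationary time between customers who join. They then differentiate these interarrival times along sample paths to obtain a gradient algorithm. Their convergence theorems assume a curvature condition on $\Psi$, which is not verified for any $H$. Their formula suggests our question, since the demand curve is regular exactly when $\mathbb E[A_\infty(p)]$ is convex.

A positive answer is not automatic. In Naor's model [15], customers see the queue length instead of the waiting time. Their valuations are identical, hence regular, yet the demand curve is a step function and the revenue can have many local maxima.

*Convexity and pricing in queueing systems —* The closest results on static prices concern customers who react to the price only. Ziya, Ayhan and Foley [18] treat finite-capacity systems under increasing price elasticity. Chen, Liu and Hong [8] obtain convexity from the Pollaczek–Khinchine formula, under conditions that link the demand to the queue's parameters. Bergquist and Elmachtoub [4] use regular valuations to compare static and dynamic prices. For delay-sensitive customers, the recent work [7] uses a birth–death model and a finite price menu.

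On the queueing side, convexity results are known for the Erlang loss system [11] and for capacity in Markovian queues with impatience [1]. Sample-path convexity of Lindley-type recursions with exogenous arrivals is classical [16, 17]. Our queue has a known series solution, which has been used to compare loss probabilities [2, 13]. In a static setting, Caplin and Nalebuff [6] showed how generalized concavity passes from individuals to market demand. To our knowledge, unimodality of the revenue has not been established in the model of [5], even for $H(p,V)=e^{-\theta_1p-\theta_2V}$.

*Contributions —* The results hold for every arrival rate. Service times need only have a finite mean.

1. If $1/H$ is convex, then every effective arrival time is convex in the price on every sample path, so demand is regular (Theorem 3.2).
2. For linear waiting costs, $\alpha$-strong regularity is preserved exactly when $0\le\alpha\le1/2$. For general joining functions, only $\alpha=0$ is preserved (Theorem 4.1).
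3. Regularity is preserved with any number of servers when service times are deterministic (Theorem 3.2) or exponential (Theorem 5.1).
4. Under linear waiting costs and a monotone hazard rate, charging $p$ instead of the optimal price $p^*$ loses at least a fraction $\big((p-p^*)/(p+p^*)\big)^2$ of the revenue. The curvature condition of [5] holds in both examples of that paper (Theorem 6.1 and Corollary 6.2).

Section 2 describes the model. Section 3 contains the sample path analysis and the stationary formulae. Sections 4 and 5 treat strong regularity and exponential servers, and Section 6 turns to the revenue. Two technical proofs are deferred to Appendix A.

## 2 Model and objectives

This section fixes the queueing model and the shape conditions.

### 2.1 System dynamics

There are $c$ servers working in first-come-first-served order, with $c=1$ unless stated otherwise. Potential customers form a Poisson process of rate $\Lambda$. Service times are i.i.d. copies of $S$, with distribution function $G=1-\bar G$ and mean $\mu\in(0,\infty)$. The price lies in an open interval $\mathcal P\subseteq(0,\infty)$. A customer who would have to wait $v$ before service joins with probability $H(p,v)$, independently of everything else.

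**Assumption 2.1.** For each $p\in\mathcal P$, the function $H(p,\cdot)$ is nonincreasing, $H(p,0)>0$, and $H(p,v)\to0$ as $v\to\infty$.

This assumption is in force throughout. We do not require $H$ to be continuous.

A *full-price model* is one with $H(p,v)=\bar F(p+\theta v)$. Here $\bar F$, defined on $(0,\infty)$, is the tail of the customers' valuation, and $\theta>0$ is the waiting cost per unit of time. We choose the time unit so that $\theta=1$, and let $\mathcal P$ be the interior of $\{\bar F>0\}$.

### 2.2 Objective function

Let $\widetilde A_n$ be the $n$-th *effective* arrival time, that is, the arrival time of the $n$-th customer who joins. Since the joining probability vanishes under heavy congestion, the standard drift argument shows that the empty state is positive recurrent in all systems considered here (cf. [2, 3, 5]). Hence, almost surely,
$$\widetilde A_n/n\to A(p):=\mathbb E[A_\infty(p)].$$
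The *demand curve* and the *revenue rate* are
$$\lambda(p)=1/A(p),\qquad \Psi(p)=p\,\lambda(p).$$

**Definition 2.2.** Let $\alpha\in\mathbb R$. A function $f\ge0$ of one or more variables is *$\alpha$-regular* if $\{f>0\}$ is convex and $f^{\alpha-1}/(\alpha-1)$ is concave on this set. For $\alpha=1$ the expression is read as $\log f$. We call $f$ *regular* if it is $0$-regular, that is, if $1/f$ is convex with values in $(0,\infty]$.

The condition becomes stronger as $\alpha$ grows. For a smooth function of one variable with hazard rate $k=-f'/f>0$, it reads
$$k'+(1-\alpha)k^2\ge0. \tag{2.1}$$
This says that the virtual value $p-1/k(p)$ has slope at least $\alpha$.

The two joining functions of [5] are as follows.

**Example 1.** $H(p,v)=\exp(-\theta_1p-\theta_2v)$ with $\theta_1,\theta_2>0$. This is a full-price model with $1$-regular $\bar F$. ◆

**Example 2.** $H(p,v)=(1+\theta_1p^2+\theta_2v^2)^{-1}$ with $\theta_1,\theta_2>0$. This function is regular. ◆

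More generally, $H$ is regular whenever customers compare a convex disutility of $(p,v)$ with a threshold whose tail function is regular.

## 3 The effective arrival and workload processes

We first prove that regularity is inherited path by path. We then record the stationary formulae needed in Sections 4 and 5.

### 3.1 Sample path convexity

Suppose that the last effective arrival was at time $t$, and that the next customer can start service from time $D$ onwards. For $\xi>0$, let $\Phi(p,t,D;\xi)$ be the unique $x>t$ with
$$\int_t^x\Lambda H\big(p,(D-s)^+\big)\,ds=\xi .$$
If $\xi$ is a standard exponential variable, this is the next effective arrival time. The construction is the inverse-transform coupling of [5], written in terms of epochs instead of interarrival times and workloads. Clearly $\Phi$ is nondecreasing in $t$ and in $D$.

**Lemma 3.1.** *If $H$ is regular, then $\Phi(p,t,D;\xi)$ is jointly convex in $(p,t,D)$.*

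*Proof.* We match equal amounts of integrated intensity, a device that goes back to Henstock and Macbeath [12]. Take two triples $(p_i,t_i,D_i)$, $i=0,1$, and let $(p,t,D)$ be their average with weights $1-\beta$ and $\beta$. Write
$$\nu_i(s)=\Lambda H\big(p_i,(D_i-s)^+\big),\qquad \nu(s)=\Lambda H\big(p,(D-s)^+\big),\qquad x_i(\tau)=\Phi(p_i,t_i,D_i;\tau).$$
Since $\nu_i$ is nondecreasing, $x_i$ is concave and strictly increasing on $(0,\infty)$, and $x_i'=1/\nu_i(x_i)$ almost everywhere.

Put $x=(1-\beta)x_0+\beta x_1$. The map $(p,D,s)\mapsto1/H(p,(D-s)^+)$ is convex, because $1/H$ is convex and nondecreasing in its second argument. Therefore, almost everywhere,
$$x'=\frac{1-\beta}{\nu_0(x_0)}+\frac{\beta}{\nu_1(x_1)}\ge\frac1{\nu(x)} .$$
As $x(0+)\ge t$, we obtain
$$\int_t^{x(\xi)}\nu(s)\,ds\ge\int_0^\xi\nu(x(\tau))\,x'(\tau)\,d\tau\ge\xi .$$
This means that $\Phi(p,t,D;\xi)\le x(\xi)$. ∎

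Suppose now that $c=1$ or that service times are deterministic. Customers then leave in order of arrival, so customer $n$ can start once customer $n-c$ has left. Let $D_n$ be the departure times, and let $\xi_1,\xi_2,\dots$ be i.i.d. standard exponential seeds. The system is generated by
$$\widetilde A_n=\Phi(p,\widetilde A_{n-1},D_{n-c};\xi_n),\qquad D_n=\max\{\widetilde A_n,D_{n-c}\}+S_n, \tag{3.1}$$
with $\widetilde A_0=0$ and $D_n=0$ for $n\le0$.

**Theorem 3.2.** *Let $H$ be regular, and suppose that $c=1$ or that service times are deterministic. For all seeds and service times, $\widetilde A_n$ and $D_n$ are convex functions of $p$. Consequently $\lambda$ is regular.*

*Proof.* Both maps in (3.1) are jointly convex, and both are nondecreasing in the epochs that appear as their arguments. The first claim follows by induction on $n$. Dividing by $n$ and letting $n\to\infty$ shows that $A$ is convex. ∎

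**Remark 3.3.** For $c=1$, the same induction gives joint convexity in $(p,S_1,\dots,S_n)$. Also, computed over the first $n$ arrivals, the gradient estimator of [5] is the derivative of $np/\widetilde A_n(p)$. Its sign is that of $\widetilde A_n-p\,\partial_p\widetilde A_n$, which is nonincreasing in $p$. So the estimator changes sign at most once on each sample path. ♠

### 3.2 Stationary formulae

At a fixed price, the system is a queue with impatient customers. We use two known solutions.

*One server* [2, 13]. The stationary workload has an atom $\pi_0$ at zero and a density $\pi$ satisfying
$$\pi(x)=\pi_0\Lambda H(p,0)\bar G(x)+\Lambda\int_0^xH(p,y)\bar G(x-y)\pi(y)\,dy .$$
Let $(Z_j)$ be a random walk with $Z_0=0$ and step density $\bar G/\mu$. Iterating the equation and integrating gives
$$m(p):=\frac1{\pi_0}=\sum_{n\ge0}(\Lambda\mu)^n\,\mathbb E\prod_{j=0}^{n-1}H(p,Z_j),\qquad \lambda=\frac{m-1}{\mu m}. \tag{3.2}$$

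*Exponential servers* [3]. Choose the time unit so that each of the $c$ servers has rate $1/c$. Put
$$a=\frac1{\Lambda H(p,0)},\qquad e_j=\prod_{i=1}^j\Big(1-\frac ic\Big),\qquad U=\frac1a\int_0^\infty\exp\Big(\Lambda\int_0^vH(p,s)\,ds-v\Big)dv. \tag{3.3}$$
Up to a common factor, $e_ja^j$ is the probability that exactly $j+1$ servers are idle, and $U$ is the probability that all are busy.

Call $H$ *smooth* if it is positive, twice continuously differentiable with bounded first and second derivatives, and tends to zero as $v\to\infty$ locally uniformly in $p$. The next lemma reduces our problems to smooth functions. It is proved in Appendix A.1.

**Lemma 3.4.** *Suppose that $c=1$ or that service times are exponential.*

(a) *If $H$ is smooth, then $\lambda$ is twice differentiable in $p$, with derivatives continuous in $(p,\Lambda)$. In a smooth full-price model, $m$, $m'$ and $m''$ are bounded.*

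(b) *If $H$ is regular, there are smooth regular $H_i$ whose demand curves converge to $\lambda$ pointwise on $\mathcal P$.*

(c) *In a full-price model with $\alpha$-regular $\bar F$ and $0\le\alpha<1$, one can take $H_i(p,v)=\psi_i(p+v)^{-1/(1-\alpha)}$ in (b), where $\psi_i\ge1$ is convex on $(0,\infty)$ and $\inf\psi_i'>0$.*

## 4 Strong regularity

In this section $c=1$. We determine all values of $\alpha$ for which $\alpha$-regularity survives congestion.

**Theorem 4.1.** *Let $\alpha\in\mathbb R$.*

(a) *The demand curve is $\alpha$-regular for all $\Lambda$, all $G$ and all full-price models with $\alpha$-regular $\bar F$ if and only if $0\le\alpha\le1/2$.*

(b) *The demand curve is $\alpha$-regular for all $\Lambda$, all $G$ and all $\alpha$-regular $H$ if and only if $\alpha=0$.*

The hypothesis on $\bar F$ in (a) cannot be weakened, since $\lambda/\Lambda\to\bar F$ as $\Lambda\to0$ by (3.2).

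### 4.1 The classes that are preserved

The threshold $1/2$ enters through the following inequality.

**Lemma 4.2.** *For $\delta\in[1/2,1]$, $z\in[0,1]$ and $t\ge1$,*
$$tz^{1+\delta}-1+(1+\delta)(1-z)\ge(1-\delta)(1-z)(1-1/t).$$

*Proof.* The claim is equivalent to
$$tz^{1+\delta}+(1-z)\big(2\delta-1+(1-\delta)/t\big)\ge z .$$
The last bracket is at least $\delta/t$. So for $z\le1/2$ the left side is at least $tz^2+1/(4t)\ge z$.

For $z\ge1/2$ we have $z^{1+\delta}\ge1/4\ge(1-\delta)(1-z)$, so the left side is nondecreasing in $t\ge1$. At $t=1$, the claim says that $z^{1+\delta}$ lies above its tangent at $1$. ∎

Fix $0<\alpha\le1/2$, and let $H(p,v)=\psi(p+v)^{-1/(1-\alpha)}$ be one of the smooth functions of Lemma 3.4(c). Put
$$\nu(p)=\Lambda H(p,0),\qquad u=m-1,\qquad b=u/m=\mu\lambda .$$
We suppress the argument $p$, and a subscript $s$ means evaluation at $p+s$. Conditioning on $Z_1$ in (3.2) gives
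$$u=\nu B,\qquad B:=\mathbb E\int_0^Sm_y\,dy .$$
Introduce the hazard rates
$$\eta=-\frac{\nu'}{\nu}>0,\qquad k=-\frac{b'}{b},\qquad q=-\frac{B'}{B}=\frac{\mathbb E[u-u_S]}{B}.$$
Thus $\eta$ belongs to the valuations and $k$ to the demand curve. Since $u$ is positive and nonincreasing,
$$u'=m'=-kmu,\qquad km=\eta+q,\qquad 0\le q\le\nu. \tag{4.1}$$
In particular $k>0$. The next proposition shows that a regularity bound on the demand curve improves itself.

**Proposition 4.3.** *Let $\delta\in[1/2,1]$. If $k'+\delta k^2\ge0$ on $(0,\infty)$, then*
$$m\,(k'+\delta k^2)\ge\eta'+\delta\eta^2\quad\text{on }(0,\infty).$$

*Proof.* Fix $p$ and define, for $s\ge0$,
$$f(s)=u-u_s-ku\int_0^sm_y\,dy,\qquad g(s)=(kmu)_s-kmu+k(2m-1+\delta)(u-u_s).$$

*Step 1: two identities.* By (4.1),
$$k-\eta=q-ku=\mathbb Ef(S)/B. \tag{4.2}$$
Differentiating $km=\eta+q$ and the formula for $q$ gives
$$mk'=\eta'+k^2mu+q^2+\mathbb E[(kmu)_S-kmu]/B .$$
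The last term equals $\mathbb Eg(S)/B-k(2m-1+\delta)q$. Moreover,
$$q^2-k(2m-1+\delta)q+k^2m(u+\delta)=(km-q)\big(k(u+\delta)-q\big)=\eta\big(\eta-(1-\delta)k\big).$$
Combining these relations,
$$m(k'+\delta k^2)=\eta'+\delta\eta^2+\mathbb Eg(S)/B-(1-\delta)\eta(k-\eta). \tag{4.3}$$

*Step 2: $g(s)\ge(1-\delta)k\,f(s)^+$ for every $s$.* By hypothesis, $kb^{-\delta}$ is nondecreasing. Put
$$t=\frac{(kb^{-\delta})_s}{kb^{-\delta}}\ge1,\qquad z=\frac{u_s}{u}\in(0,1].$$
For $0\le y\le s$ we have $k_y\le tk$ and $u_y\le u$. Hence
$$u-u_s=\int_0^s(kmu)_y\,dy\le tku\int_0^sm_y\,dy,$$
and therefore
$$f(s)^+\le u(1-z)(1-1/t). \tag{4.4}$$

Next let $\phi(x)=x^{1+\delta}(1+x)^{1-\delta}$. Then $b^{-\delta}\phi(u)=mu$, $b^{-\delta}\phi'(u)=2m-1+\delta$ and $(kmu)_s=tkb^{-\delta}\phi(u_s)$. Thus
$$g(s)=kb^{-\delta}\Big[(t-1)\phi(u_s)+\int_{u_s}^u(x-u_s)\phi''(x)\,dx\Big].$$
We have $b^{-\delta}\ge u^{-\delta}$ and $\phi(x)\ge x^{1+\delta}$, and also
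$$\phi''(x)=\phi(x)\Big[\frac{\delta(1+\delta)}{x^2}+\frac{2(1-\delta^2)}{x(1+x)}-\frac{\delta(1-\delta)}{(1+x)^2}\Big]\ge\delta(1+\delta)x^{\delta-1}.$$
Replacing $\phi$ by $x^{1+\delta}$ and $b$ by $u$ therefore yields
$$g(s)\ge ku\big[tz^{1+\delta}-1+(1+\delta)(1-z)\big].$$
Lemma 4.2 and (4.4) complete this step.

*Step 3: conclusion.* By Step 2 and (4.2),
$$\mathbb Eg(S)/B\ge(1-\delta)k(k-\eta)^+\ge(1-\delta)\eta(k-\eta).$$
Inserting this in (4.3) proves the proposition. ∎

*Proof of the "if" parts of Theorem 4.1.* The case $\alpha=0$ is Theorem 3.2. Let $0<\alpha\le1/2$. Since $\alpha$-regularity passes to positive pointwise limits, Lemma 3.4(c) lets us work in the smooth setting above. Define
$$\delta=\sup_{p>0}\big(-k'/k^2\big).$$
Theorem 3.2 and (2.1) give $\delta\le1$. We must show that $\delta\le1-\alpha$.

Suppose not. Then $\delta\in(1/2,1]$, so Proposition 4.3 applies. Together with (2.1) for $\eta$, it gives
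$$m(k'+\delta k^2)\ge(\delta-1+\alpha)\,\eta^2 .$$
Now $m$ is bounded, and $k\le\eta+\nu$ by (4.1). Also $\nu\le\Lambda/\psi$ and $\eta\ge(\inf\psi')/\psi$, so $k/\eta$ is bounded. Hence $k'+\delta k^2\ge\varepsilon k^2$ on $(0,\infty)$ for some $\varepsilon>0$. This contradicts the definition of $\delta$. ∎

### 4.2 The classes that are not preserved

*Proof of the "only if" parts of Theorem 4.1.* Let $S\equiv\mu$, and suppose that $H(p,v)=0$ for $v\ge\mu$. Write $h(p)=H(p,0)$ and $J(p)=\int_0^\infty H(p,v)\,dv$. After each effective arrival the workload is at least $\mu$. So the system empties before the next effective arrival with probability $e^{-\Lambda J}$, and
$$A=\mu+\frac{e^{-\Lambda J}}{\Lambda h}.$$
Put $\gamma=\alpha-1$. As $\Lambda\to0$, with the logarithmic convention at $\gamma=0$,
$$\frac{(\lambda/\Lambda)^\gamma}{\gamma}=\frac{h^\gamma}{\gamma}-\Lambda\Delta+O(\Lambda^2),\qquad \Delta:=h^\gamma(\mu h-J).$$
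Take $h(p)=(1-\gamma p)^{1/\gamma}$, or $e^{-p}$ if $\gamma=0$, on $\mathcal P=(0,r)$, where $|\gamma|r<1$ and $r\le\mu$. The first term is then affine in $p$, and $h'=-h^{1-\gamma}$. If $\lambda$ were $\alpha$-regular for every $\Lambda$, then $\Delta$ would be convex.

For (a), let $\bar F=h$ on $(0,r)$ and $\bar F=0$ on $[r,\infty)$. This tail is $\alpha$-regular, and $J(p)=\int_p^rh$. Hence
$$\Delta''=\mu(\gamma+1)h^{1-\gamma}-(2\gamma+1)h,\qquad\text{so}\qquad \Delta''(0+)=\alpha\mu-(2\alpha-1).$$
This is negative if $\alpha>1/2$ and $\mu$ is small, or if $\alpha<0$ and $\mu$ is large.

For (b), the same example covers $\alpha<0$. For $\alpha>0$, take $\mu=r$ and the $\alpha$-regular function $H(p,v)=h(p)\mathbf 1\{p+v<r\}$. Then $\Delta=p\,h^\alpha$, and $\Delta''(0+)=-2\alpha<0$. ∎

At $\alpha=1$, the first example shows that capped exponential valuations can produce a demand curve whose hazard rate is not monotone.

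## 5 Several exponential servers

With several servers and random service times, customers overtake each other and (3.1) fails. We instead compare the system with one fast server. Applying Theorem 3.2 to a family of modified joining functions gives a bound strong enough to absorb the difference.

**Theorem 5.1.** *If service times are exponential and $H$ is regular, then $\lambda$ is regular for every $c\ge1$.*

By Lemma 3.4(b) we may assume that $H$ is smooth. We use the notation of (3.3), with primes denoting derivatives in $p$. Note that $a''\ge0$. Define
$$d=a-1,\qquad Q=\sum_{j=0}^{c-1}e_ja^j,\qquad R=\sum_{j=0}^{c-1}\frac{j+1}{c}e_ja^j .$$
Since $\frac{j+1}{c}e_j=e_j-e_{j+1}$, we have $aR=1+dQ$. The throughput equals the mean fraction of busy servers, so $\lambda=1-R/(Q+U)$.

Some capacity is idle and some customers are deterred by waiting, so $A>\max\{1,a\}$. We may therefore define $\ell_c=\log\frac{A-1}{A-a}$, which has the sign of $d$. Direct substitution gives $e^{-\ell_c}=(1-dU)/R$. Thus
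$$\ell_c=\ell_1+\log R, \tag{5.1}$$
where $\ell_1=-\log(1-dU)$ belongs to a single server of rate $1$ with the same $\Lambda$ and $H$.

Where $d\ne0$, we have $A=1+d\,\omega(\ell_c)$ with $\omega(x)=1/(1-e^{-x})$. The derivatives of $\omega$ satisfy
$$-\omega'=\omega(\omega-1)=\frac1{4\sinh^2(x/2)},\qquad \omega''=-\coth(x/2)\,\omega' .$$
Put $\kappa=a'(1+1/a)$, and let $\ell(p)$ be any twice differentiable function with the sign of $d$. Differentiating twice and completing the square gives
$$4\sinh^2\!\Big(\frac\ell2\Big)\,\big(d\,\omega(\ell)\big)''=\mathcal M[\ell]+d\coth\Big(\frac\ell2\Big)\Big(\ell'-\frac\kappa d\tanh\frac\ell2\Big)^2, \tag{5.2}$$
where
$$\mathcal M[\ell]=\frac{2a'}{a}\ell'-d\,\ell''+\chi(\ell),\qquad \chi(x)=a''(e^x-1)-\frac{\kappa^2}{d}\tanh\frac x2 .$$
The last term of (5.2) is nonnegative. The following inequality involves only the Erlang polynomial $Q$ and is proved in Appendix A.2.

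**Lemma 5.2.** *Where $d\neq0$, we have $\mathcal M[\log(aR)]\ge\mathcal M[\log a]$.*

*Proof of Theorem 5.1.* Fix $p_0\in\mathcal P$. Since $A''(p_0)$ is continuous in $\Lambda$, we may assume $d(p_0)\ne0$. By (5.2), it suffices to prove $\mathcal M[\ell_c]\ge0$ at $p_0$.

*Step 1: $\mathcal M[\ell_1]\ge0$.* For $\varepsilon>0$ and $\sigma\in\mathbb R$, let $x(p)=\varepsilon+\sigma(p-p_0)$. Near $p_0$, consider customers who disregard the first $x(p)$ units of waiting time:
$$\widehat H(p,v)=H\big(p,(v-x(p))^+\big).$$
This function is regular and has the same $a$. Splitting the integral in (3.3) at $v=x$ gives
$$1-d\widehat U=e^{-xd/a}(1-dU),\qquad\text{so}\qquad \widehat\ell_1=\ell_1+xd/a .$$
By Theorem 3.2, the right side of (5.2) is nonnegative for $\ell=\widehat\ell_1$. Letting $\varepsilon\downarrow0$, it is nonnegative at $p_0$ for $\ell=\ell_1+\sigma(p-p_0)d/a$.

At $p_0$, this perturbation leaves $\ell$ unchanged, adds $\sigma d/a$ to $\ell'$, and adds $2\sigma a'/a^2$ to $\ell''$. It therefore leaves $\mathcal M$ unchanged. Choosing $\sigma$ so that the square in (5.2) vanishes gives $\mathcal M[\ell_1]\ge0$.

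*Step 2: adding the servers.* The function $\chi$ is convex on the half-line $\{x:xd\ge0\}$. This half-line contains $\log a$. It also contains $\ell_1-\log a$ and $\log R$, because
$$\frac1a-e^{-\ell_1}=d\Big(U-\frac1a\Big),\qquad R-1=\frac{d\,(Q-1)}{a},$$
with $U\ge1/a$ and $Q\ge1$. Hence
$$\chi(\ell_1+\log R)-\chi(\ell_1)\ge\chi(\log a+\log R)-\chi(\log a).$$
The remaining part of $\mathcal M$ is linear. So (5.1), Step 1 and Lemma 5.2 give
$$\mathcal M[\ell_c]\ge\mathcal M[\ell_1]+\mathcal M[\log(aR)]-\mathcal M[\log a]\ge0. \qquad ∎$$

## 6 Revenue analysis

We now return to the pricing problem. In the settings of Theorems 3.2 and 5.1, the function $p-zA(p)$ is concave for every $z>0$, and it has the sign of $\Psi(p)-z$. Hence the sets $\{\Psi\ge z\}$ are intervals, and *every local maximum of the revenue is global*.

Strong regularity adds a quantitative bound.

**Theorem 6.1.** *Let $c=1$, and let $\Lambda$ and $G$ be arbitrary. Consider a full-price model with $\frac12$-regular $\bar F$, or Example 2. If $p^*\in\mathcal P$ maximizes $\Psi$, then for all $p\in\mathcal P$,*
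$$1-\frac{\Psi(p)}{\Psi(p^*)}\ge\Big(\frac{p-p^*}{p+p^*}\Big)^2 .$$
*At every $p\ne p^*$ where $\Psi$ is differentiable,*
$$\frac{\Psi'(p)}{p^*-p}\ge\frac{\lambda(p)}{p+p^*}.$$

*Proof.* In the full-price model, $w=\sqrt{A/A(p^*)}$ is convex by Theorem 4.1. Optimality of $p^*$ means that $w(p)\ge\sqrt{p/p^*}$, with equality at $p^*$. So $1/(2p^*)$ is a subgradient of $w$ at $p^*$, and
$$w(p)\ge\frac{p+p^*}{2p^*}.$$
As $\Psi(p)/\Psi(p^*)=p/(p^*w^2)$, the first bound follows.

Convexity also gives $1\ge w+(p^*-p)w'$. Therefore
$$(p-p^*)\frac{w'}{w}\ge1-\frac1w\ge\frac{p-p^*}{p+p^*}.$$
Since $\Psi'=\lambda(1-2pw'/w)$, this is the second bound.

In Example 2, $1/H$ is convex in $(z,v)$ for $z=p^2$. By Theorem 3.2, $w=A/A(p^*)$ is convex in $z$. It satisfies $w\ge\sqrt{z/z^*}$ with equality at $z^*=(p^*)^2$. The same argument in the variable $z$ yields
$$\frac{\Psi(p)}{\Psi(p^*)}\le\frac{2pp^*}{p^2+(p^*)^2},\qquad \frac{\Psi'(p)}{p^*-p}\ge\lambda(p)\,\frac{p+p^*}{p^2+(p^*)^2}.$$
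These imply the stated bounds. ∎

The curvature condition of [5, Assumption 2.3], read as in the proofs there, asks for constants $K_0,K_1>0$ with
$$K_0\le\frac{\Psi'(p)}{p^*-p}\le K_1\qquad\text{for }p\in[\underline p,\overline p]\setminus\{p^*\}. \tag{6.1}$$

**Corollary 6.2.** *In Examples 1 and 2, for all $\theta_1$, $\theta_2$, $\Lambda$ and $G$, the revenue has a unique maximizer $p^*\in(0,\infty)$. Condition (6.1) holds on every interval $[\underline p,\overline p]\subset(0,\infty)$ containing $p^*$, with $K_0=\lambda(\overline p)/(2\overline p)$.*

*Proof.* A maximizer exists because $\Psi(p)\le\Lambda pH(p,0)$ vanishes at $0$ and at $\infty$. By (3.2), $\lambda$ is nonincreasing, so Theorem 6.1 gives uniqueness and the lower bound. Both joining functions are smooth, so $\Psi$ is twice continuously differentiable. Together with $\Psi'(p^*)=0$, this gives the upper bound. ∎

## 7 Concluding remarks

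When customers see their waiting time, a single-server queue preserves Myerson regularity whatever the service-time distribution. Under linear waiting costs it preserves strong regularity up to $\alpha=1/2$ and no further. The shape conditions needed for gradient-based pricing can therefore be checked on $H$ alone.

Two questions are not settled here.

- Is regularity preserved with several servers and general service times? Our two multi-server arguments use the absence of overtaking and the formulae (3.3), respectively.
- For valuations with a monotone hazard rate, what is the largest $\alpha$ for which the demand curve is always $\alpha$-regular? Theorem 4.1 places it in $[1/2,1)$.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.4

Let $\bar h\le1$ be nonnegative and nonincreasing with limit zero, and put $C_n=\mathbb E\prod_{j<n}\bar h(Z_j)$. The step density is at most $1/\mu$, so $\mathbb P(Z_n\le K)\le(K/\mu)^n/n!$. Hence, for every $K>0$,
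$$C_{2n}\le\frac{(K/\mu)^n}{n!}+\bar h(K)^n .$$
Thus $C_n$ decays faster than any geometric sequence.

(a) Locally in $p$, a smooth $H$ is dominated by such an $\bar h$. In a full-price model the domination is global. For $n\ge2$, the $n$-th term of (3.2) and its first two derivatives are $O(n^2(\Lambda\mu)^nC_{n-2})$. The integrand in (3.3) and its first two derivatives are $O((1+v^2)e^{-v/2})$. Both bounds are locally uniform in $\Lambda$, so dominated convergence proves (a).

(b) The function $\psi(p,v)=1/H(p,v^+)$ is convex on $\mathcal P\times\mathbb R$. Each point $(p,-1)$ is interior to the set where $\psi$ is finite, so the lower semicontinuous hull of $\psi$ is $\psi(p,v-)$. For each $p$, the hull therefore equals $\psi$ at $v=0$ and at almost every $v$.

The hull is the supremum of a sequence of affine minorants $l_1,l_2,\dots$. These are nondecreasing in $v$, because $\psi$ is constant in $v\le0$. We may take $l_1\equiv1$. Since $\psi\to\infty$ as $v\to\infty$, we may take $l_2$ strictly increasing in $v$. For $i\ge2$, set
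$$\psi_i=\frac1i\log\sum_{j\le i}e^{i\,l_j},\qquad H_i=\frac1{\psi_i}.$$
Each $\psi_i$ is convex, nondecreasing in $v$, and has bounded first and second derivatives. Also $0\le\psi_i-\max_{j\le i}l_j\le(\log i)/i$. So the $H_i$ are smooth and regular, are dominated by $1/\max\{1,l_2\}$, and converge to $H$ at $v=0$ and at almost every $v$. The bounds above justify passing to the limit in (3.2) and (3.3).

(c) Apply the same construction to the convex nondecreasing function $\bar F(x)^{\alpha-1}$, extended to $x\le0$ by its limit at $0+$. Then add $x/i$ to the $i$-th approximation on $(0,\infty)$. ∎

### A.2 Proof of Lemma 5.2

Dots denote derivatives with respect to $a$. Put $T=aR=1+dQ$, $L=\log T$ and $y=Q/T$. Then
$$\tanh\frac L2=\frac{dy}{2-dy},\qquad 2-dy=1+\frac1T>0 .$$
By the chain rule, $\mathcal M[L]=a''X+(a')^2Y$, where
$$X=T-1-d\dot L=\frac{d^2(Q^2-\dot Q)}{T},\qquad Y=\frac{2\dot L}{a}-d\ddot L-\frac{(a+1)^2y}{a^2(2-dy)} .$$
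Taking $Q\equiv1$ gives $\mathcal M[\log a]=a''d^2/a$. It therefore suffices to show that $X\ge d^2/a$ and $Y\ge0$.

*The bound on $X$.* We have
$$a(Q^2-\dot Q)-T=(Q-1)(1+aQ)-a\dot Q .$$
The constant term of this polynomial is zero. For $n\ge1$, the coefficient of $a^n$ is $\sum_{i=1}^{n-1}(e_ie_{n-1-i}-e_n)$. This is nonnegative, because $e_ie_{n-1-i}\ge e_{n-1}\ge e_n$.

*The bound on $Y$.* From $R=(Q+a\dot Q)/c$ we get $\dot Q=cT/a^2-Q/a$. Successive differentiation gives
$$\dot L=\frac ya+\frac{cd}{a^2},\qquad \dot y=\frac{c(1-dy)}{a^2}-\frac{y(1+y)}{a},\qquad \ddot L=\frac{c(3-a-dy)}{a^3}-\frac{y(2+y)}{a^2}.$$
Hence
$$\frac{2\dot L}{a}-d\ddot L=\frac{cd^2(1+y)}{a^3}+\frac{y(2a+dy)}{a^2}.$$
Using $(2a+dy)(2-dy)-(a+1)^2=-d^2(1+y)^2$, we obtain
$$Y=\frac{d^2(1+y)}{a^3(2-dy)}\big[c(2-dy)-ay(1+y)\big]=\frac{d^2(1+y)}{a(2-dy)}\Big(\dot y+\frac c{a^2}\Big).$$
Finally, $y-c/a=-c\dot Q/(Q+a\dot Q)$, so
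$$\dot y+\frac c{a^2}=\frac{c\,(2\dot Q^2-Q\ddot Q)}{(Q+a\dot Q)^2}.$$
This is nonnegative if $1/Q$ is convex in $a$, which is trivial for $c=1$. For $c\ge2$, $1/Q$ is the Erlang loss probability with $c-1$ servers, arrival rate $c$ and service rate $a$. Harel [11] proved that this probability is convex in the service rate. ∎
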